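\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B.\arabic{assumption}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\oP}{o_P}
\newcommand{\dell}{\dot{\ell}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
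\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bfseries\Large A second-moment proof of asymptotic normality for the
de-biased lasso in stratified Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-center survival studies, such as those based on transplant registries, call
for confidence intervals in stratified Cox models with many covariates. Xia, Nan and
Li constructed such intervals from a de-biased lasso and proved that its linear
contrasts are asymptotically normal when the dimension diverges. Their proof draws on
a lasso oracle inequality, uniform convergence rates for risk-set averages,
exponential tail bounds and the martingale central limit theorem. We give a short,
self-contained proof that uses none of these. The only property of the lasso that we
need is that each coordinate of the score at the lasso solution is bounded by the
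penalty level. The rest consists of variance calculations at the true parameter, an
elementary perturbation bound and Lindeberg's theorem. The argument also removes the
sparsity of the regression coefficients from the rate condition and dispenses with
one regularity assumption.\\[0.4cm]
\textbf{Keywords:} Confidence intervals; diverging dimension; Karush--Kuhn--Tucker
conditions; quadratic programming; stratified partial likelihood.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kidney transplant registries record a long list of donor and recipient
characteristics for patients treated at many centers. To relate these characteristics
to graft failure, it is natural to fit a Cox model in which every center has its own
baseline hazard. For this purpose \citet{xia2023strat} developed a de-biased lasso
that estimates the inverse information matrix by quadratic programming. Their tests
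and confidence intervals rest on one result, Theorem 3.1 of their paper: a
studentized linear contrast of the estimator is asymptotically standard normal when
the number of covariates $p$ grows with the sample size $N$.

Three features make such a theorem awkward to prove. The terms of the partial
likelihood are dependent, because they share risk sets. The lasso has no closed form.
Finally, the matrix that corrects its bias solves a second optimization problem,
whose input depends on the lasso fit.

The literature handles these difficulties by the route laid out for linear and
generalized linear models by \citet{zhang2014}, \citet{vdg2014} and
\citet{javanmard2014}, which pairs an $\ell_1$ error bound for the lasso with
max-norm bounds for the other quantities. For Cox models the required oracle
inequalities are due to \citet{huang2013} and \citet{kong2014}, and inference under a
sparse inverse information matrix was studied by \citet{fang2017}, \citet{yu2018} and
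\citet{kong2018}. \citet{xia2023cox} avoided that sparsity assumption for
unstratified models with $p<N$, and their result has since been used for multiple
imputation by \citet{zhang2026}. The only proof of the stratified theorem known to us
is the original one. It has six lemmas. Two of them, on uniform convergence of
risk-set averages and on the error of the quadratic programs, are referred to
\citet{xia2023cox}. The oracle inequality is referred to \citet{kong2014} for its
details, and the other three import estimates from \citet{xia2023cox} or
\citet{huang2013}.

We start from the observation that the hypotheses of the theorem force
$p\log(p)=o(\sqrt N)$. In this range one can afford Euclidean norms, and Euclidean
norms are controlled by second moments. Moreover, the score at the lasso solution is
already small, by the Karush--Kuhn--Tucker conditions. This one fact locates the
lasso accurately enough, and it also lets us replace the estimated inverse
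information by the true one directly in the definition of the estimator. As a result,
all probability calculations take place at the true parameter, and none involves a
supremum over time, coordinates or parameter values. The only outside results we use
are the mean and variance formulas for counting process integrals and Lindeberg's
theorem for independent variables.

Several ingredients have clear precedents. The Karush--Kuhn--Tucker conditions are
the starting point of the construction in \citet{vdg2014}. Our perturbation lemma is
a variant of the risk-set expansion of \citet{hjort1993} and of Lemma 3.2 in
\citet{huang2013}; see \citet{bach2010} for the same idea in logistic regression.
\citet{hjort1993} and \citet{kuchibhotla2018} treat the unpenalized Cox estimator by
separating deterministic inequalities from probability at the true parameter, as we
do. The approximation of the score by an independent sum is classical
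\citep{lin1989}. Our contribution is to show that these elementary tools suffice for
the whole procedure, including the lasso and the quadratic programs.

Section \ref{sec:method} recalls the estimator, Section \ref{sec:theory} states the
results, and Section \ref{sec:discuss} comments on them. Appendix \ref{appA} explains
a convention concerning $\beta^0=0$, and Appendix \ref{appB} lists the regularity
conditions. Complete proofs are in the Supplement that follows the references.

\section{The de-biased lasso for stratified Cox models}\label{sec:method}

There are $K$ strata of sizes $n_1,\dots,n_K$, with $N=\sum_k n_k$. Subject $i$ of
stratum $k$ has covariates $X_{ki}\in\mR^p$, a failure time $T_{ki}$ and a censoring
time $C_{ki}$, the two times being conditionally independent given $X_{ki}$. Subjects
are independent, and identically distributed within a stratum. We observe $X_{ki}$,
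$Y_{ki}=\min(T_{ki},C_{ki})$ and $\delta_{ki}=1(T_{ki}\le C_{ki})$. Given $X_{ki}$,
the hazard of $T_{ki}$ is $\lambda_{0k}(t)\exp(X_{ki}^T\beta^0)$, and we put
$\Lambda_{0k}(t)=\int_0^t\lambda_{0k}(s)\,ds$.

\subsection{Estimation method}

Write $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^T$, and let
\[
\hmu_{rk}(t;\beta)=\frac1{n_k}\sum_{j=1}^{n_k}1(Y_{kj}\ge t)X_{kj}^{\otimes r}
e^{X_{kj}^T\beta},\qquad
\heta_k(t;\beta)=\frac{\hmu_{1k}(t;\beta)}{\hmu_{0k}(t;\beta)}.
\]
The loss, its gradient and the empirical information are
\begin{align*}
\ell(\beta)&=-\frac1N\sum_{k,i}\delta_{ki}
  \{X_{ki}^T\beta-\log\hmu_{0k}(Y_{ki};\beta)\},\\
\dell(\beta)&=-\frac1N\sum_{k,i}\delta_{ki}\{X_{ki}-\heta_k(Y_{ki};\beta)\},\\
\hSigma(\beta)&=\frac1N\sum_{k,i}\delta_{ki}
  \{X_{ki}-\heta_k(Y_{ki};\beta)\}^{\otimes2}.
\end{align*}
For $\lambda>0$, the lasso $\hbeta$ is any measurable minimizer of
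$\ell(\beta)+\lambda\|\beta\|_1$; a minimizer exists because $\ell$ is continuous and
bounded below. Put $\hSigma=\hSigma(\hbeta)$, let $e_j$ be the $j$th coordinate
vector, and let $m^{(j)}$ solve
\begin{equation}\label{eq:qp}
\min_{m\in\mR^p}\{m^T\hSigma m:\ \|\hSigma m-e_j\|_\infty\le\gamma\},
\qquad j=1,\dots,p.
\end{equation}
With $\hTheta=(m^{(1)},\dots,m^{(p)})^T$, the estimator of \citet{xia2023strat} is
\begin{equation}\label{eq:b}
\hb=\hbeta-\hTheta\dell(\hbeta).
\end{equation}

\subsection{Role of the tuning parameters}

Each tuning parameter enters our argument through a single inequality. At $\hbeta$,
the one-sided derivatives of the penalized loss in the directions $\pm e_j$ are
nonnegative. Hence $\|\dell(\hbeta)\|_\infty\le\lambda$, and
\begin{equation}\label{eq:kkt}
\|\dell(\hbeta)\|_2\le\sqrt p\,\lambda.
\end{equation}
For $c\in\mR^p$ we have $\hSigma\hTheta^Tc-c=\sum_jc_j(\hSigma m^{(j)}-e_j)$, so the
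constraints in \eqref{eq:qp} give
\begin{equation}\label{eq:feas}
\|\hSigma\hTheta^Tc-c\|_2\le\sqrt p\,\gamma\|c\|_1.
\end{equation}

\section{Asymptotic inference based on the de-biased lasso}\label{sec:theory}

We work in the framework of \citet{xia2023strat}. The number $K$ is fixed,
$n_{\min}=\min_kn_k\to\infty$, and $n_k/N\to r_k>0$. The dimension $p\ge2$ and the
distribution of the data may depend on $N$. Let $d_N=\max_k|n_k/N-r_k|$ and
$\eta_k(t)=E\hmu_{1k}(t;\beta^0)/E\hmu_{0k}(t;\beta^0)$, and define
\[
\Sigma_k=E[\delta_{k1}\{X_{k1}-\eta_k(Y_{k1})\}^{\otimes2}],\qquad
\Sigma=\sum_{k=1}^Kr_k\Sigma_k,\qquad \Theta=\Sigma^{-1}.
\]
The last two matrices are their $\Sigma_{\beta^0}$ and $\Theta_{\beta^0}$. The norms
$\|\cdot\|_{1,1}$ and $\|\cdot\|_{\infty,\infty}$ are the largest absolute column sum
and row sum of a matrix. The notation $a_N\asymp b_N$ means that $a_N/b_N$ stays
between two positive constants, on which we place no restriction.

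\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold. Let $c\in\mR^p$ be nonrandom,
with $\|c\|_1\le a_*$ for a constant $a_*$ and $(c^T\Theta c)^{-1}=\OO(1)$. Suppose
that $\lambda\asymp\sqrt{\log(p)/n_{\min}}$, $\gamma\ge0$ and
\begin{equation}\label{eq:rate}
R_N:=\{\gamma+\|\Theta c\|_1(\lambda+d_N)\}\,p\sqrt{\log p}\to0.
\end{equation}
Then the programs \eqref{eq:qp} have unique solutions with probability tending to
one, $\|(\hTheta-\Theta)^Tc\|_2=\oP(1)$,
\begin{equation}\label{eq:lin}
\sqrt N\,c^T(\hb-\beta^0)=-\sqrt N\,c^T\Theta\dell(\beta^0)+\OP(R_N),
\end{equation}
and
\begin{equation}\label{eq:clt}
\frac{\sqrt N\,c^T(\hb-\beta^0)}{(c^T\hTheta c)^{1/2}}\toD\mathcal N(0,1).
\end{equation}
\end{theorem}

Statistics may be defined arbitrarily on the event, of vanishing probability, that
\eqref{eq:qp} has no solution or $c^T\hTheta c\le0$. The theorem of Xia, Nan and Li
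is the following special case. In it, $s_0\ge1$ is the number of nonzero coordinates
of $\beta^0$, read as $1$ if $\beta^0=0$. Appendix \ref{appA} shows that this
reading, which is implicit in their proof, is necessary.

\begin{corollary}[Theorem 3.1 of \citealp{xia2023strat}]\label{cor:xnl}
Let Assumptions \ref{a1}--\ref{a5} hold, and suppose that
\begin{equation}\label{eq:old}
\lambda\asymp\sqrt{\frac{\log p}{n_{\min}}},\quad
\gamma\asymp\|\Theta\|_{1,1}(d_N+s_0\lambda),\quad
\|\Theta\|_{1,1}^2(d_N+s_0\lambda)\,p\sqrt{\log p}\to0.
\end{equation}
Then \eqref{eq:clt} holds whenever $\|c\|_2=1$, $\|c\|_1\le a_*$ and
$(c^T\Theta c)^{-1}=\OO(1)$.
\end{corollary}

In particular, the interval $c^T\hb\pm z_{\alpha/2}(c^T\hTheta c/N)^{1/2}$, with
$z_{\alpha/2}$ the upper normal quantile, has asymptotic coverage $1-\alpha$. Their
Theorem 3.4 on several contrasts follows too, without the multivariate form of
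Assumption \ref{a4} imposed there.

\begin{corollary}\label{cor:multi}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} and conditions \eqref{eq:old} hold.
Let $J$ be a nonrandom matrix with $p$ columns and a fixed number of rows, such that
$\|J\|_{\infty,\infty}=\OO(1)$ and $J\Theta J^T$ converges to a positive definite
matrix $F$. Then $\sqrt N J(\hb-\beta^0)\toD\mathcal N(0,F)$, and
$J\hTheta J^T\to F$ in probability.
\end{corollary}

\section{Concluding remarks}\label{sec:discuss}

We have derived the limit theorem of \citet{xia2023strat} from the two inequalities
\eqref{eq:kkt} and \eqref{eq:feas} and from second moments at $\beta^0$. Three
comments on the scope of the argument are in order.

First, condition \eqref{eq:rate} does not involve $s_0$ and puts no lower bound on
$\gamma$. If $\gamma+d_N=\OO(\lambda)$, it reduces to
$\|\Theta c\|_1\,p\log p=o(\sqrt N)$. We also never need $\lambda$ to exceed
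$\|\dell(\beta^0)\|_\infty$, which is the usual starting point of an oracle
inequality. This is why every constant in $\lambda\asymp\sqrt{\log(p)/n_{\min}}$ is
allowed.

Second, the proof applies to any initial estimator that satisfies \eqref{eq:kkt}. The
unpenalized partial likelihood estimator does so whenever it exists, and it is left
unchanged by \eqref{eq:b}. It therefore shares the expansion \eqref{eq:lin}. The
advantage of de-biasing seen in the simulations of \citet{xia2023strat} is thus not a
first-order effect in the regime \eqref{eq:rate}.

Lastly, the simplification depends on $p$ being small compared with $\sqrt N$. For
much larger $p$, and in particular for $p>N$, it does not replace the sparsity-based
theory cited in Section \ref{sec:intro}.

\section*{Appendix}
\appendix

\section{The case of zero coefficients}\label{appA}

In bounding $\hSigma-\Sigma$, \citet{xia2023strat} absorb a term of order $\lambda$
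into one of order $s_0\lambda$, which presumes $s_0\ge1$. If $s_0=0$ were inserted
literally in \eqref{eq:old}, the estimator could fail to exist, as follows.

Let $p\to\infty$ through powers of two. Draw $X_{ki}$ uniformly from the rows of a
$p\times p$ Hadamard matrix and their negatives; these rows are orthogonal and have
entries $\pm1$. Take $\beta^0=0$, $\lambda_{0k}\equiv1$, $C_{ki}=\tau=1$, $K=2$ and
$n_1=n_2-1=\lfloor p(\log p)^{3/4}\rfloor$. Then $\eta_k\equiv0$,
$\Sigma=(1-e^{-1})I_p$ and $d_N=1/(2N)$. Assumptions \ref{a1}--\ref{a5} hold, and so
does \eqref{eq:old} with $s_0=0$ and $\gamma=1/N$.

The number of rows never drawn with either sign has mean $p(1-1/p)^N\to\infty$. Its
variance is at most its mean, because $(1-2/p)^N\le(1-1/p)^{2N}$. So, with probability
tending to one, some row $a$ is orthogonal to every $X_{ki}$, and then
$a^T\hSigma=0$. For every $m$ this gives
$1=|a^T(\hSigma m-e_j)|\le p\|\hSigma m-e_j\|_\infty$. Since $\gamma<1/p$, the
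programs \eqref{eq:qp} are infeasible.

\section{Regularity conditions}\label{appB}

These are the conditions of \citet{xia2023strat}, with their numbering. The positive
constants $M$, $M_1$, $\tau$, $\pi_0$ and $\epsilon_0$ do not depend on $N$.

\begin{assumption}\label{a1}
$\|X_{ki}\|_\infty\le M$ almost surely, for all $k$ and $i$.
\end{assumption}

\begin{assumption}\label{a2}
$|X_{ki}^T\beta^0|\le M_1$ almost surely, for all $k$ and $i$.
\end{assumption}

\begin{assumption}\label{a3}
Observation ends at time $\tau$, so that $Y_{ki}\le\tau$, and
$P(Y_{ki}\ge\tau)\ge\pi_0$ in every stratum.
\end{assumption}

\begin{assumption}\label{a4}
Define $\Sigma(t)$ like $\Sigma$, with $\delta_{k1}1(Y_{k1}\le t)$ in place of
$\delta_{k1}$. For each $t\in(0,\tau]$, the ratio
$c^T\Theta\Sigma(t)\Theta c/c^T\Theta c$ has a positive limit.
\end{assumption}

\begin{assumption}\label{a5}
All eigenvalues of $\Sigma$ are at least $\epsilon_0$.
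\end{assumption}

Assumption \ref{a4} serves the martingale central limit theorem in the original
proof. We list it only so that Corollary \ref{cor:xnl} matches the original
statement, and we never use it. No upper bound on the eigenvalues of $\Sigma$ is
assumed.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\begin{center}
{\bfseries\Large Supplement: proofs}
\end{center}

We prove three lemmas and then the results of Section \ref{sec:theory}. The letter
$C$ denotes constants that do not depend on $N$ or $p$. For a positive semidefinite
matrix $G$ we write $\|x\|_G=(x^TGx)^{1/2}$, and $G\preceq G'$ means that $G'-G$ is
positive semidefinite. The $L^2$ norm of a random variable $U$ is $(EU^2)^{1/2}$. The
Hessian and the empirical information at the true parameter are denoted by
\[
H=\ddot\ell(\beta^0),\qquad S=\hSigma(\beta^0).
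\]

\section{Technical Lemmas}

Time integrals run over $[0,\tau]$ unless limits are shown. Put
\[
w_{ki}(t)=1(Y_{ki}\ge t)e^{X_{ki}^T\beta^0},\quad
N_{ki}(t)=\delta_{ki}1(Y_{ki}\le t),\quad
A_{ki}(t)=\int_0^tw_{ki}\,d\Lambda_{0k},
\]
and $\cM_{ki}=N_{ki}-A_{ki}$. In the filtration generated by the covariates and the
past failures and censorings, the $\cM_{ki}$ are orthogonal square integrable
martingales with predictable variations $A_{ki}$. Thus, for bounded predictable real
processes $f_{ki}$,
\begin{equation}\label{eq:iso}
E\int f_{ki}\,d\cM_{ki}=0,\qquad
E\Big(\sum_{k,i}\int f_{ki}\,d\cM_{ki}\Big)^2=E\sum_{k,i}\int f_{ki}^2\,dA_{ki};
\end{equation}
see \citet{andersen1982} or \citet[Chapters 1 and 2]{fleming1991}. Assumptions
\ref{a2} and \ref{a3} give
$\pi_0\le P(T_{ki}\ge\tau)\le\exp\{-e^{-M_1}\Lambda_{0k}(\tau)\}$. Hence
$\Lambda_{0k}(\tau)\le C$ and $A_{ki}(\tau)\le C$.

Let $\heta_k(t)=\heta_k(t;\beta^0)$ and $V_k(t)$ be the mean and the covariance
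matrix of $X_{k1},\dots,X_{kn_k}$ under weights proportional to $w_{ki}(t)$, both
taken to be zero if the risk set is empty. Set
\[
Z_{ki}(t)=X_{ki}-\eta_k(t),\qquad D_k(t)=\heta_k(t)-\eta_k(t).
\]
All of these processes are predictable, and their entries are bounded by Assumption
\ref{a1}.

\begin{lemma}\label{lem:mom}
Under Assumptions \ref{a1}--\ref{a3}, $E\|\dell(\beta^0)\|_2^2\le Cp/N$, and every
entry of $H-\Sigma$ and of $S-\Sigma$ has $L^2$ norm at most $C(N^{-1/2}+d_N)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mom}}]
Since $\sum_iw_{ki}(X_{ki}-\heta_k)=0$, we have
\begin{equation}\label{eq:score}
-\dell(\beta^0)=\frac1N\sum_{k,i}\int(X_{ki}-\heta_k)\,dN_{ki}
=\frac1N\sum_{k,i}\int(Z_{ki}-D_k)\,d\cM_{ki}.
\end{equation}
The first claim follows by applying \eqref{eq:iso} to each coordinate.

Each $G\in\{H,S\}$ has the form $N^{-1}\sum_{k,i}\int G_{ki}\,dN_{ki}$, with
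$G_{ki}=V_k$ for $H$ and $G_{ki}=(X_{ki}-\heta_k)^{\otimes2}$ for $S$. In both cases
the usual decomposition of a weighted sum of squares gives
$\sum_iw_{ki}G_{ki}=\sum_iw_{ki}(Z_{ki}^{\otimes2}-D_k^{\otimes2})$. Therefore
\begin{equation}\label{eq:G}
G=\frac1N\sum_{k,i}\int G_{ki}\,d\cM_{ki}
+\frac1N\sum_{k,i}\int Z_{ki}^{\otimes2}\,dA_{ki}-B,
\end{equation}
where $B=N^{-1}\sum_{k,i}\int D_k^{\otimes2}\,dA_{ki}$. We bound the three terms
entry by entry.

The first has $L^2$ norm at most $C/\sqrt N$, by \eqref{eq:iso}. The second is an
average of $N$ independent bounded variables, so it is within $C/\sqrt N$ of its mean
in $L^2$. By \eqref{eq:iso},
\begin{equation}\label{eq:mean}
E\int Z_{ki}^{\otimes2}\,dA_{ki}=E\int Z_{ki}^{\otimes2}\,dN_{ki}=\Sigma_k,
\end{equation}
so that mean is $\sum_k(n_k/N)\Sigma_k$, whose entries are within $Cd_N$ of those of
$\Sigma$.

For the third term, let $W_k=\sum_iw_{ki}Z_{ki}=(\sum_iw_{ki})D_k$, so that
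$B=N^{-1}\sum_k\int D_kW_k^T\,d\Lambda_{0k}$. At each fixed $t$, the vector $W_k(t)$
is a sum of $n_k$ independent terms with bounded entries, and these terms have mean
zero by the definition of $\eta_k$. Its entries thus have $L^2$ norm at most
$C\sqrt{n_k}$. As $\|D_k\|_\infty\le2M$, Minkowski's integral inequality yields
\begin{equation}\label{eq:B}
(EB_{jl}^2)^{1/2}\le\frac CN\sum_k\sqrt{n_k}\,\Lambda_{0k}(\tau)\le\frac C{\sqrt N}
\qquad\text{for all }j,l,
\end{equation}
which completes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold, and let $p/\sqrt N\to0$. If
$\|c\|_1\le a_*$ and $\sigma^2=c^T\Theta c$ is bounded away from zero, then
$-\sqrt N\,c^T\Theta\dell(\beta^0)/\sigma\toD\mathcal N(0,1)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:clt}}]
Let $u=\Theta c$, so that $\|u\|_1\le\sqrt p\,\|u\|_2\le\sqrt p\,a_*/\epsilon_0$. With
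$\zeta_{ki}=\int u^TZ_{ki}\,d\cM_{ki}$, equation \eqref{eq:score} reads
\[
-\sqrt N\,u^T\dell(\beta^0)=\frac1{\sqrt N}\sum_{k,i}\zeta_{ki}
-\frac1{\sqrt N}\sum_{k,i}\int u^TD_k\,d\cM_{ki}.
\]
By \eqref{eq:iso} and \eqref{eq:B}, the last term has second moment
$E(u^TBu)\le C\|u\|_1^2/\sqrt N\le Cp/\sqrt N\to0$.

Each $\zeta_{ki}$ depends on one subject only, so these variables are independent.
They have mean zero and variance $u^T\Sigma_ku$, by \eqref{eq:iso} and
\eqref{eq:mean}. Hence the variance of $\sum_{k,i}\zeta_{ki}/(\sigma\sqrt N)$ is
\[
\frac{\sum_k(n_k/N)\,u^T\Sigma_ku}{\sum_kr_k\,u^T\Sigma_ku}.
\]
This is a weighted average of the ratios $n_k/(Nr_k)$, and so tends to one. Moreover,
$|\zeta_{ki}|/(\sigma\sqrt N)\le C\|u\|_1/\sqrt N\le C\sqrt{p/N}\to0$. Lindeberg's
condition therefore holds, and the result follows.
\end{proof}

The last lemma is deterministic. It describes what happens when the parameter moves
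away from $\beta^0$; compare \citet[Lemma 3.2]{huang2013} for part (a).

\begin{lemma}\label{lem:tilt}
Let Assumption \ref{a1} hold. For $h\in\mR^p$, put $\rho=2M\|h\|_1$ and
$g=\dell(\beta^0+h)-\dell(\beta^0)$. Then, for all $x,y\in\mR^p$,
\begin{enumerate}
\item[\textup{(a)}] $\|h\|_H^2\le(1+\rho)\,h^Tg$;
\item[\textup{(b)}] $|y^T(g-Hh)|\le Me^\rho\|y\|_1\|h\|_H^2$;
\item[\textup{(c)}] $|x^T\{S-\hSigma(\beta^0+h)\}y|
\le Me^\rho\|y\|_1\|h\|_H\,(2\|x\|_H+\|x\|_S)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tilt}}]
Fix a subject $(k,i)$. For $s\in[0,1]$, let $E_s$, $\Var_s$ and $\Cov_s$ refer to
drawing $X$ from the covariates $X_{kj}$ with $Y_{kj}\ge Y_{ki}$, with probabilities
proportional to $\exp\{X_{kj}^T(\beta^0+sh)\}$. Suppressing the indices $k,i$, put
\[
V=\Var_0X,\qquad\Delta=E_1X-E_0X,\qquad\xi=X_{ki}-E_0X.
\]
With $\av(f)=N^{-1}\sum_{k,i}\delta_{ki}f_{ki}$, we then have
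\[
H=\av(V),\quad g=\av(\Delta),\quad S=\av(\xi^{\otimes2}),\quad
\hSigma(\beta^0+h)=\av\{(\xi-\Delta)^{\otimes2}\}.
\]
Since $|h^TX|\le\rho/2$, the probabilities at $s$ are within factors $e^{\pm s\rho}$
of those at $0$. Because $\Var_sf=\min_aE_s(f-a)^2$, the same is true of variances:
\[
e^{-s\rho}\|y\|_V^2\le\Var_s(y^TX)\le e^{s\rho}\|y\|_V^2.
\]
The function $\varphi(s)=E_s(y^TX)$ satisfies $\varphi(1)-\varphi(0)=y^T\Delta$, and
direct differentiation gives
\[
\varphi'(s)=\Cov_s(y^TX,h^TX),\qquad
\varphi''(s)=E_s\big[y^T(X-E_sX)\,\{h^T(X-E_sX)\}^2\big].
\]

For (a), take $y=h$. Since $e^{-\rho}\le1/(1+\rho)$,
\[
h^T\Delta=\int_0^1\Var_s(h^TX)\,ds\ge\|h\|_V^2\int_0^1e^{-s\rho}\,ds
\ge\frac{\|h\|_V^2}{1+\rho}.
\]
For (b), Taylor's theorem gives
$|y^T(\Delta-Vh)|\le\frac12\max_s|\varphi''(s)|\le Me^\rho\|y\|_1\|h\|_V^2$. Applying
$\av$ to these two inequalities proves (a) and (b).

For (c), the Cauchy--Schwarz inequality applied to $\varphi'$ shows that
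$|y^T\Delta|\le e^\rho\|y\|_V\|h\|_V$, and likewise for $x$. Also
$\|y\|_V\le M\|y\|_1$ and $|y^T(\xi-\Delta)|\le2M\|y\|_1$. Consequently
\begin{align*}
|x^T\{\xi^{\otimes2}-(\xi-\Delta)^{\otimes2}\}y|
&=|(x^T\Delta)\,y^T(\xi-\Delta)+(x^T\xi)(y^T\Delta)|\\
&\le Me^\rho\|y\|_1\|h\|_V\,(2\|x\|_V+|x^T\xi|).
\end{align*}
Apply $\av$ and use the Cauchy--Schwarz inequality once more.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $u=\Theta c$, $\kappa=\|u\|_1$ and $\varepsilon=\lambda+d_N$. Since
$c^T\Theta c=c^Tu\le a_*\kappa$, the number $\kappa$ is bounded away from zero, and
\eqref{eq:rate} implies $p\varepsilon\to0$. Also $\sqrt N\lambda\asymp\sqrt{\log p}$,
so $N^{-1/2}\le C\lambda$ and $p/\sqrt N\to0$. By Assumption \ref{a5}, every $x$
satisfies $\|x\|_2\le C\|x\|_\Sigma$ and $\|x\|_1\le C\sqrt p\,\|x\|_\Sigma$.

Let $G\in\{H,S\}$. As $u$ is nonrandom, Lemma \ref{lem:mom} and the triangle
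inequality show that each coordinate of $(G-\Sigma)u$ has $L^2$ norm at most
$C\kappa\varepsilon$. Hence
\begin{equation}\label{eq:Gu}
\|(G-\Sigma)u\|_2=\OP(\sqrt p\,\kappa\varepsilon).
\end{equation}
By the same lemma, the Frobenius norm of $G-\Sigma$ is $\OP(p\varepsilon)=\oP(1)$. In
view of Assumption \ref{a5}, we may therefore work on the event
\begin{equation}\label{eq:event}
\tfrac12\Sigma\preceq H\preceq2\Sigma,\qquad\tfrac12\Sigma\preceq S\preceq2\Sigma,
\end{equation}
whose probability tends to one. We use Lemma \ref{lem:tilt} with $h=\hbeta-\beta^0$.

\medskip
\emph{Step 1: the lasso.} By \eqref{eq:kkt} and Lemma \ref{lem:mom}, the vector
$g=\dell(\hbeta)-\dell(\beta^0)$ satisfies $\|g\|_2=\OP(\sqrt p\,\lambda)$. Lemma
\ref{lem:tilt}(a) and \eqref{eq:event} give
\[
\|h\|_\Sigma\le C(1+\rho)\|g\|_2\le C\|g\|_2+C\sqrt p\,\|g\|_2\,\|h\|_\Sigma.
\]
Since $\sqrt p\,\|g\|_2=\OP(p\lambda)=\oP(1)$, the last term can be absorbed into the
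left side. Thus
\begin{equation}\label{eq:h}
\|h\|_\Sigma=\OP(\sqrt p\,\lambda),\qquad\rho\le C\sqrt p\,\|h\|_\Sigma=\oP(1).
\end{equation}

\emph{Step 2: the quadratic programs.} By Lemma \ref{lem:tilt}(c), \eqref{eq:event}
and \eqref{eq:h}, with probability tending to one,
\begin{equation}\label{eq:bil}
|x^T(S-\hSigma)y|\le C\|x\|_\Sigma\|y\|_1\|h\|_\Sigma\qquad\text{for all }x,y.
\end{equation}
For $y=x$ the right side is at most $C\sqrt p\,\|h\|_\Sigma\|x\|_\Sigma^2$, so
$\hSigma\succeq\Sigma/4$ with probability tending to one. On this event
$\hSigma^{-1}e_j$ is feasible in \eqref{eq:qp} and the objective is positive
definite, so each program has a unique solution.

Let $v=\hTheta^Tc-u$. Because $\Sigma u=c$,
\[
\hSigma v=(\hSigma\hTheta^Tc-c)+(\Sigma-S)u+(S-\hSigma)u.
\]
Multiplying by $v^T$ and using \eqref{eq:feas} and \eqref{eq:bil}, we obtain
\[
\tfrac14\|v\|_\Sigma^2\le v^T\hSigma v
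\le C\|v\|_\Sigma\{\sqrt p\,\gamma+\|(\Sigma-S)u\|_2+\kappa\|h\|_\Sigma\}.
\]
By \eqref{eq:Gu}, \eqref{eq:h} and \eqref{eq:rate}, it follows that
\begin{equation}\label{eq:v}
\|(\hTheta-\Theta)^Tc\|_2=\|v\|_2
=\OP\{\sqrt p\,(\gamma+\kappa\varepsilon)\}=\oP(1).
\end{equation}

\emph{Step 3: the expansion.} The definition \eqref{eq:b} says that
$c^T(\hb-\beta^0)=u^T\Sigma h-(u+v)^T\dell(\hbeta)$. Substituting
$u^T\dell(\hbeta)=u^T\dell(\beta^0)+u^Tg$ gives
\[
c^T(\hb-\beta^0)+u^T\dell(\beta^0)=u^T(\Sigma-H)h-u^T(g-Hh)-v^T\dell(\hbeta).
\]
The terms on the right satisfy
\begin{align*}
u^T(\Sigma-H)h&=\OP(p\lambda\kappa\varepsilon)
  &&\text{by \eqref{eq:Gu} and \eqref{eq:h}},\\
u^T(g-Hh)&=\OP(p\lambda^2\kappa)
  &&\text{by Lemma \ref{lem:tilt}(b), \eqref{eq:event} and \eqref{eq:h}},\\
v^T\dell(\hbeta)&=\OP\{p\lambda(\gamma+\kappa\varepsilon)\}
  &&\text{by \eqref{eq:v} and \eqref{eq:kkt}}.
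\end{align*}
As $\sqrt N\lambda\asymp\sqrt{\log p}$, each is $\OP(R_N/\sqrt N)$, which proves
\eqref{eq:lin}. Finally, $c^T\hTheta c-c^T\Theta c=v^Tc=\oP(1)$ by \eqref{eq:v}, and
$c^T\Theta c$ is bounded away from zero. Hence $c^T\hTheta c/c^T\Theta c\to1$ in
probability, and \eqref{eq:clt} follows from \eqref{eq:lin}, Lemma \ref{lem:clt} and
Slutsky's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:xnl}}]
Write $L=\|\Theta\|_{1,1}$. Then $\|\Theta c\|_1\le a_*L$ and
$c^T\Theta c\le a_*^2L$, so $L$ is bounded away from zero. Since $s_0\ge1$,
conditions \eqref{eq:old} give
\[
R_N\le CL(d_N+s_0\lambda)\,p\sqrt{\log p}
\le CL^2(d_N+s_0\lambda)\,p\sqrt{\log p}\to0,
\]
and Theorem \ref{thm:main} applies. Neither Assumption \ref{a4} nor the normalization
$\|c\|_2=1$ has been used.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:multi}}]
Fix a vector $\omega\ne0$ and let $c=J^T\omega$. Then
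$\|c\|_1\le\|J\|_{\infty,\infty}\|\omega\|_1=\OO(1)$ and
$c^T\Theta c\to\omega^TF\omega>0$. As in the preceding proof, Theorem \ref{thm:main}
applies to $c$. It gives
$\sqrt N\,\omega^TJ(\hb-\beta^0)\toD\mathcal N(0,\omega^TF\omega)$, and the
Cram\'er--Wold device yields the first claim. It also gives
$\|J(\hTheta-\Theta)^TJ^T\omega\|_\infty
\le\|J\|_{\infty,\infty}\|(\hTheta-\Theta)^Tc\|_2=\oP(1)$. Letting $\omega$ run
through the coordinate vectors yields the second.
\end{proof}

\end{document}
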